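# Freely Wired Networks, P-matrices and the $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets of gates that can be wired together at will, feedback included, so that the resulting equations always have a unique solution. If wires damp and shift their signals, and each output feeds at most one input, this happens exactly when all gates are nonexpansive in one common $\ell_p$ norm, $1\le p\le\infty$. The same condition describes the sets of complementarity gadgets all of whose wirings have P-matrices. If signals can be copied, then $p=\infty$, and piecewise linear networks are stochastic games. For every fixed finite set of rational piecewise linear gates, with sign changes, dilation and clipping allowed, we show that solving a network is PPAD-complete or possible in polynomial time, and we say which. The $\ell_p$ cases of this dichotomy use recent fixed-point algorithms.

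## 1 Introduction

The values of a simple stochastic game (SSG) [1, 2] solve a system of equations built from maxima, minima and averages. These operations may be connected in any way, and as long as the game stops, the system has exactly one solution. Gärtner and Rüst [3] turned this into a statement about matrices. The *linear complementarity problem* (LCP) asks for vectors $w,z$ with

$$w=Mz+q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

It has a unique solution for every $q$ if and only if $M$ is a *P-matrix*, meaning that all its principal minors are positive [4]. Gärtner and Rüst showed that stopping games yield P-matrices, in a block version of (1) when the game is not binary.

Recognizing P-matrices is co-NP-complete [5], yet for games the property is guaranteed by the choice of operations. We find all sets of operations that give such a guarantee.

**Previous work.** The main question left open in [3] is what distinguishes the P-matrices of games, and whether this leads to a polynomial-time algorithm. These matrices are hidden row diagonally dominant and therefore form a proper subclass of the P-matrices; see Klaus [6] and the references there. The general P-matrix LCP lies in the class UEOPL [7], and its complexity is unresolved.

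In 2026, OpenAI gave a polynomial-time algorithm for fixed points of $\ell_\infty$ contractions, and hence for SSG [8]; see also [9]. Algorithms are now known for even $p$ [10], for $p=1$ [11], and for every fixed finite $p$ [12]. Games therefore no longer provide evidence that the P-matrix LCP is hard. It is natural to look for other operations that compose as well as those of games but are harder to solve.

Networks without free copying were studied for Boolean gates by Mayr and Subramanian [13] and by Feder [14]. There, finding a stable state is tractable for gates that are nonexpansive in the Hamming distance. This is the closest precedent for our dichotomy.

Bessaga's converse of Banach's theorem [15] produces a contraction metric from the uniqueness of periodic points, but the metric depends on the map. The $\ell_p$ norms have been characterized by their behavior under direct sums [16] and tensor products [17]. In these characterizations a norm is given from the start.

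**Our contribution.** A *gate* is any map $\mathbb R^a\to\mathbb R^b$. In a *network*, each output is wired to at most one input, and a wire multiplies its signal by a number in $[0,1)$ and adds a constant. We prove three results.

1. All networks over a set of gates have unique solutions if and only if there is a single $p\in[1,\infty]$ for which every gate is $\ell_p$-nonexpansive (Theorem 1). The set may be infinite, and not even continuity is assumed.
2. The same condition characterizes the sets of LCP gadgets for which every network has a P-matrix (Theorem 2).
3. Fix a finite set of rational piecewise linear gates, and allow negative wire weights, dilation of gates and clipping to a box. Solving a network is then PPAD-complete except in three cases, all polynomial (Theorem 3). The cases are that the gates are nonexpansive in a common $\ell_p$ norm, that they are nonexpansive in the Hamming distance, or that no output depends on two inputs.

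The main step is the construction of an amplifier. Suppose that every $\ell_p$ norm is expanded by some gate. Different norms may be expanded by different gates, in unrelated directions. We show that the gates can nevertheless be combined into an acyclic network that amplifies a single number.

To do so, we keep a stock of signals of many magnitudes and record it as a polynomial. Pólya's theorem then yields a stock that can reproduce itself at a larger scale. The underlying idea, that power sums are the only obstructions to catalytic conversions, comes from Strassen's asymptotic spectra [18] and from catalytic majorization [19].

**Matrix classes and algorithms.** The maximal sets of gates with unique solutions form a one-parameter family. Games sit at $p=\infty$, and what singles them out is that a signal can be copied (Corollary 1). This answers the question of [3] for the building blocks of the matrices; we do not characterize individual matrices.

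It also follows that the search for harder building blocks must fail. If all networks over a fixed finite set of rational gadgets have P-matrices, then these networks can be solved in polynomial time (Corollary 3). Here, and in the first case of Theorem 3, the algorithms are those of [8, 12]. What we add is that one of them always applies. The general P-matrix LCP remains open.

## 2 Networks

A *gate* is a map $g:\mathbb R^a\to\mathbb R^b$ with $a,b\ge1$. It is *$\ell_p$-nonexpansive* if $\|g(x)-g(y)\|_p\le\|x-y\|_p$ for all $x,y$. For a matrix $J$, we write $\|J\|_p$ for the operator norm from $\ell_p$ to $\ell_p$. *Piecewise linear* maps are continuous and have finitely many affine pieces.

**Definition 1.** *Let $\Gamma$ be a set of gates. A* network *over $\Gamma$ consists of*

*(i) a finite list of gates from $\Gamma$, repetitions allowed, with direct sum $G:\mathbb R^n\to\mathbb R^m$;*

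*(ii) an $(n\times m)$-matrix $W$ with entries in $[0,1)$ and at most one nonzero entry in each row and each column;*

*(iii) a vector $c\in\mathbb R^n$ of* offsets.

*In a* signed *network, the entries of $W$ lie in $(-1,1)$. A* solution *is a vector $x$ with*

$$x=WG(x)+c. \tag{2}$$

A nonzero entry $W_{ij}$ is a *wire* of weight $W_{ij}$ from output $j$ to input $i$. Inputs and outputs without a wire are *open*. An open input is held at its offset.

Copying a signal requires a gate. The following table lists some gates, with $r\in[1,\infty]$ a parameter.

| gate | $\ell_p$-nonexpansive for |
|---|---|
| $\max(x,y)$, $\min(x,y)$, $(x+y)/2$ | all $p$ |
| $(\min(x,y),\max(x,y))$ | all $p$ |
| the *copy gate* $(x,x)$ | $p=\infty$ |
| $x+y$ | $p=1$ |
| $(x+y,\,x-y)/\sqrt2$ | $p=2$ |
| $2^{-1/r}(x,x)$ | $p\ge r$ |
| $2^{1/r-1}(x+y)$ | $p\le r$ |

A binary SSG with a payoff and a positive stopping probability on every edge is a network over maximum, minimum, average and copy. Signals travel against the edges. Weights are continuation probabilities, offsets are expected payoffs, and copy gates serve the vertices with several predecessors.

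**Lemma 1.** *If all gates of $\Gamma$ are $\ell_p$-nonexpansive for the same $p\in[1,\infty]$, then every signed network over $\Gamma$ has exactly one solution.*

*Proof.* The direct sum $G$ is $\ell_p$-nonexpansive, and $\|W\|_p=\max_{ij}|W_{ij}|<1$. Banach's theorem applies to (2). □

## 3 Networks with Unique Solutions

We now prove the converse of Lemma 1.

### 3.1 Positive combinations of polynomials

We use Pólya's theorem [20, Section 2.24] in one variable: if a real Laurent polynomial $R(s)$ is positive for all $s>0$, then $(1+s)^TR(s)$ has nonnegative coefficients for all large integers $T$.

**Lemma 2.** *Let $D_k$ be finitely many Laurent polynomials with integer coefficients. Suppose that for each $s>0$, some $D_k(s)$ is positive. Then there are Laurent polynomials $m_k$ with nonnegative integer coefficients, not all zero, such that $\sum_k m_kD_k$ has nonnegative coefficients.*

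*Proof.* Discard any $D_k$ that is zero. Let $E_k$ arise from $D_k$ by taking absolute values of the coefficients. The function $d_k=D_k/E_k$ extends continuously to $[0,\infty]$, and its value at either end is $1$ or $-1$. As $s$ approaches an end, some fixed $d_k$ is positive infinitely often, so its value at that end is $1$. Hence

$$\sum_k \max(d_k,0)\,d_k>0\quad\text{on the compact set }[0,\infty].$$

Approximate $\max(d_k,0)+\epsilon$ uniformly within $\epsilon/2$ by a polynomial $\mu_k$ in $1/(1+s)$ with rational coefficients. For small $\epsilon>0$, we have $\mu_k>0$ and $\sum_k\mu_kd_k>0$. Put

$$m_k=L\,(1+s)^T\mu_k\prod_{l\ne k}E_l ,$$

where the positive integers $L$ and $T$ clear all denominators. Every $m_k$ is positive for $s>0$, and so is $\sum_km_kD_k$. By Pólya's theorem, increasing $T$ makes all their coefficients nonnegative. □

### 3.2 Building an amplifier

Let $\mathcal J$ be a set of real matrices, regarded as linear gates. A *cascade* over $\mathcal J$ is a network with zero offsets and no directed cycle among its gates, together with an open input, the *entry*, and an open output, the *exit*. We give the entry the value $1$ and evaluate the gates in order. The value of the exit is the *gain* of the cascade.

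**Lemma 3.** *Suppose that for every $p\in[1,\infty]$ there is $J\in\mathcal J$ with $\|J\|_p>1$. Then there are cascades over $\mathcal J$ of arbitrarily large positive gain. If the matrices are rational, the weights can be chosen rational.*

*Proof.* If some matrix has an entry of absolute value greater than $1$, we connect an even number of copies in series through that entry, with weights close to $1$. So assume that there is no such entry. We speak of the *positive case* if all matrices are entrywise nonnegative, and of the *mixed case* otherwise.

*Choosing finitely many moves.* The hypothesis for $p=1$ gives a matrix $J_0$ and a coordinate vector $u^0$ such that the column $v^0=J_0u^0$ has $\|v^0\|_1>1$. By our assumption, $v^0$ has at least two nonzero entries.

For fixed $J$ and $u$, the inequality $\|Ju\|_p>\|u\|_p$ defines an open subset of $[1,\infty]$. By compactness, there are finitely many pairs $u^k$, $v^k=J_ku^k$, $k=1,\dots,r$, and a number $\delta>0$ with

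$$\max_{1\le k\le r}\big(\|v^k\|_p-\|u^k\|_p\big)\ge\delta\qquad\text{for all }p\in[1,\infty].$$

In the positive case we take $u^k\ge0$, which is possible because $|Ju|\le J|u|$.

*Rounding.* Let $\theta>1$ be rational. Replace each nonzero entry of $u^k$ by a nearest number $\pm\theta^e$, $e\in\mathbb Z$, of the same sign. This leaves $u^0$ unchanged. Then recompute $J_ku^k$, and obtain the new $v^k$ by replacing each nonzero entry with the nearest number $\pm\theta^e$ of the same sign and *strictly smaller* absolute value.

As $\theta\to1$, the new vectors converge to the old ones, and their $\ell_p$ norms converge uniformly in $p$. We can thus fix $\theta$ so that

$$\|v^0\|_1>\theta,\qquad \max_{1\le k\le r}\big(\|v^k\|_p-\theta\|u^k\|_p\big)>0\quad\text{for all }p\ge1. \tag{3}$$

We add one more pair, the *idle* pair $u^{r+1}=v^{r+1}=(1)$, to which no matrix belongs.

*Passing to polynomials.* Let $U_k(s)$ be the sum of the terms $s^e$, one for each nonzero entry $\pm\theta^e$ of $u^k$. Define $V_k(s)$ from $v^k$ in the same way, and set

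$$D_k=V_k-sU_k .$$

For $s=\theta^p$ with $p>0$, we have $U_k(s)=\sum_i|u^k_i|^p$, and likewise for $V_k$. For each $s>0$, some $D_k(s)$ is positive:

- For $s\ge\theta$, this is the second part of (3).
- For $s=\theta^p$ with $0<p<1$, we have $V_0(s)\ge\|v^0\|_1^p>\theta^p=sU_0(s)$.
- For $s=1$, we have $V_0(1)\ge2>U_0(1)$.
- For $s<1$, the idle pair gives $D_{r+1}(s)=1-s>0$.

Take the $m_k$ of Lemma 2 and put $Z=\sum_km_kU_k$. This is a nonzero Laurent polynomial with nonnegative integer coefficients, and

$$\sum_k m_kV_k\ \ge\ sZ\qquad\text{coefficient by coefficient.} \tag{4}$$

*Stocks of signals.* We build the cascade gate by gate and choose its exit last. An open output *supplies* a number $t\ne0$ if its value has the sign of $t$ and strictly larger absolute value. A wire of weight in $(0,1)$ can then deliver exactly $t$.

Suppose that distinct open outputs supply the nonzero entries of $\beta u^k$, where $\beta\neq0$. We attach a new gate $J_k$ to them and leave its other inputs open. Its outputs supply the nonzero entries of $\beta v^k$, because we rounded strictly down. We call this *move $k$ at scale $\beta$*. The idle move changes nothing.

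Let $Y=\sum_ey_es^e$ have nonnegative integer coefficients. A cascade *holds $Y$ at level* $\alpha>0$ if it has distinct open outputs of which $y_e$ supply $\alpha\theta^e$, for every $e$. In the mixed case we also require $y_e$ further open outputs that supply $-\alpha\theta^e$.

Some cascade holds $Z$ at some positive level. Indeed, repeated use of the column $J_0u^0$ turns one nonzero signal into as many as we like. In the positive case they are all positive. In the mixed case we can reverse the sign of any of them by sending it through a negative matrix entry. Any small enough rational $\alpha>0$ then works.

*Raising the level.* Suppose that a cascade holds $Z$ at level $\alpha$. For every $k$ and every term $s^e$ of $m_k$, counted with multiplicity, perform move $k$ at scale $\alpha\theta^e$. In the mixed case, also perform it at scale $-\alpha\theta^e$. The two moves together use one signal of each sign for every term of $s^eU_k$, and they return one of each sign for every term of $s^eV_k$.

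Since $Z=\sum_km_kU_k$, the stock suffices to perform all these moves side by side. Afterwards the cascade holds $\sum_km_kV_k$ at level $\alpha$. By (4), it holds $sZ$ at level $\alpha$, which means that it holds $Z$ at level $\theta\alpha$.

Repeating this step produces open outputs of arbitrarily large positive value, and we choose one as the exit. For rational matrices, all values and weights in the construction can be taken rational. □

### 3.3 The classification

Suppose that each matrix in a cascade is the derivative of a gate of $\Gamma$ at some base point. We *realize* the cascade by replacing each matrix with its gate and keeping the weights. Let $t_0$ be the base value of the entry. We choose the other offsets so that every gate receives its base point when the entry has value $t_0$. The exit is then a function $\varphi$ of the entry. By the chain rule, $\varphi'(t_0)$ is the gain.

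**Theorem 1.** *For any set $\Gamma$ of gates, the following are equivalent.*

*(i) Every network over $\Gamma$ has at most one solution.*

*(ii) Every signed network over $\Gamma$ has exactly one solution.*

*(iii) There is a $p\in[1,\infty]$ such that all gates of $\Gamma$ are $\ell_p$-nonexpansive.*

*Proof.* Lemma 1 shows that (iii) implies (ii), and (ii) implies (i). Assume (i).

Let $\varphi$ be the function from an open input to an open output of an acyclic network. We claim that every secant slope

$$\sigma=\frac{\varphi(t)-\varphi(s)}{t-s},\qquad s\neq t,$$

satisfies $|\sigma|\le1$. If $\sigma>1$, wire the output back to the input with weight $1/\sigma$ and offset $s-\varphi(s)/\sigma$. Both $s$ and $t$ then give solutions. If $\sigma<-1$, connect two copies in a cycle, each new wire having weight $1/|\sigma|$ and offset $t-\varphi(s)/|\sigma|$. Both $(s,t)$ and $(t,s)$ then give solutions. This proves the claim.

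Applied to a single gate, the claim says that each output is $1$-Lipschitz in each input. Every gate is therefore Lipschitz, and differentiable almost everywhere by Rademacher's theorem. Let $\mathcal J$ be the set of all derivatives of all gates.

If all derivatives of a Lipschitz gate have $\ell_p$ norm at most $1$, its mollifications are $\ell_p$-nonexpansive, and so is the gate itself. Thus, if (iii) fails, $\mathcal J$ satisfies the hypothesis of Lemma 3. Realizing a cascade of gain greater than $1$ gives a function $\varphi$ with a secant slope greater than $1$, contrary to the claim. □

The maximal sets satisfying (i) are therefore the sets of all $\ell_p$-nonexpansive gates, one for each $p\in[1,\infty]$. The last two rows of the table in Section 2 show that none of these sets contains another.

**Corollary 1.** *Let $\Gamma$ be a set of piecewise linear gates that contains the copy gate, and suppose that every network over $\Gamma$ has at most one solution. Then all gates are $\ell_\infty$-nonexpansive. Moreover, the equations of any signed network over $\Gamma$, together with their negatives, are the optimality equations of a stopping turn-based stochastic game with payoffs, evaluated at $(x,-x)$.*

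*Proof.* The copy gate forces $p=\infty$ in Theorem 1. Every piecewise linear function is a maximum of minima of its own affine pieces [21]. Hence (2) takes the form

$$x_i=\max_a\min_b\Big(\rho_{iab}+\sum_j\pi_{iabj}\,x_j\Big),\qquad \sum_j|\pi_{iabj}|<1 .$$

Create states $(i,+)$ and $(i,-)$. At $(i,+)$, the max player chooses $a$, the min player chooses $b$, and the payoff is $\rho_{iab}$. Play moves to $(j,\operatorname{sign}\pi_{iabj})$ with probability $|\pi_{iabj}|$ and stops with the remaining probability. At $(i,-)$, the players exchange roles, and the payoff and the signs of the successors are reversed. Assigning $\pm x_i$ to $(i,\pm)$ turns the optimality equations into (2) and its negative. □

## 4 Networks with P-matrices

A *gadget* is a quadruple $(A,B,C,Q)$ of matrices in which $Q$ is a P-matrix, possibly of order zero. For an input $x$ and a right-hand side $q$, it solves

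$$w=Qz+Cx+q,\qquad w,z\ge0,\qquad w^Tz=0$$

and outputs $Ax+Bz$. For each $q$ this is a piecewise linear gate [4]. Its slopes are among the matrices

$$J_S=A-B_{\cdot S}\,Q_{SS}^{-1}\,C_{S\cdot},$$

where $S$ ranges over the subsets of the indices of $z$. We call these the *slopes of the gadget*. Each of them occurs: choose $q$ so that at $x=0$, the solution has $z_i>0$ for $i\in S$ and $w_i>0$ otherwise.

For example, $w=z+x_1-x_2+q$ with output $x_1+z$ computes $\max(x_1,x_2-q)$. Its slopes are $(1,0)$ and $(0,1)$.

In a network of gadgets, let $A,B,C,Q$ denote the block diagonal matrices formed from all gadgets. The network is a complementarity problem with free variables $x$:

$$\begin{pmatrix}w\\0\end{pmatrix}=\begin{pmatrix}Q&C\\-WB&I-WA\end{pmatrix}\begin{pmatrix}z\\x\end{pmatrix}+\begin{pmatrix}q\\-c\end{pmatrix}. \tag{5}$$

If $I-WA$ is invertible, we can eliminate $x$ as in [3], and we obtain an LCP with matrix

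$$M=Q+C(I-WA)^{-1}WB .$$

We say that the network *has a P-matrix* if $I-WA$ is invertible and $M$ is a P-matrix.

**Theorem 2.** *Let $\mathcal H$ be a set of gadgets. All networks over $\mathcal H$ have P-matrices if and only if there is a $p\in[1,\infty]$ such that all slopes of all gadgets in $\mathcal H$ have $\ell_p$ norm at most $1$. In that case, all signed networks have P-matrices as well.*

*Proof.* If all networks have P-matrices, each has a unique solution for all $q$ and $c$. Theorem 1, applied to the gates obtained from all right-hand sides, provides $p$.

Conversely, suppose that $p$ exists, and consider a signed network. Each of its matrices $J_S$ is a direct sum of slopes, so $\|WJ_S\|_p<1$ and $\det(I-WJ_S)>0$. For $S=\emptyset$, this gives $\det(I-WA)>0$. Now take the principal minor of the matrix in (5) that belongs to $S$ and all free variables. Computing it by the two Schur complements gives

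$$\det(M_{SS})\,\det(I-WA)=\det(Q_{SS})\,\det(I-WJ_S).$$

Hence $\det(M_{SS})>0$. □

If weights of absolute value $1$ are admitted, continuity still gives $\det(I-WJ_S)\ge0$. The network then has a P-matrix whenever all $I-WJ_S$ are invertible. For a binary SSG this is the stopping condition, so we recover the LCP case of [3].

Lemma 3 also gives an exact formula for a single matrix.

**Corollary 2.** *Let $A$ be a real square matrix, and let $A_k$ be the direct sum of $k$ copies of $A$. Consider all principal submatrices of $\Pi A_k$, for all $k$ and all permutation matrices $\Pi$. The supremum of their real eigenvalues is*

$$\min_{1\le p\le\infty}\|A\|_p .$$

*Proof.* Each of these submatrices has $\ell_p$ norm at most $\|A\|_p$, which gives the upper bound. The case $A=0$ is clear, so let $0<\rho<\min_p\|A\|_p$.

Lemma 3 gives a cascade over $\{A/\rho\}$ of gain $\sigma>1$. Wiring its exit to its entry with weight $1/\sigma$ gives a network with $\det(I-WA_k/\rho)=0$. Write $W=\Lambda\Pi$, where $\Lambda$ is diagonal with entries in $[0,1)$.

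The determinant is affine in each diagonal entry of $\Lambda$. It is therefore a convex combination of its values at diagonal $0/1$ matrices, which are the principal minors of $I-\Pi A_k/\rho$. One of these must be nonpositive. The corresponding principal submatrix of $\Pi A_k$ has a real eigenvalue of at least $\rho$. □

## 5 The Complexity of Solving Networks

From now on, $\Gamma$ is a fixed finite set of piecewise linear gates with rational coefficients. A *dilation* of $g$ is a gate $x\mapsto\tau g(x/\tau)$ with rational $\tau>0$. Dilation changes the unit in which signals are measured, and it has no effect on the gates in our table.

**Definition 2.** *An instance of* $\mathrm{NET}(\Gamma)$ *is a signed network of dilated gates from $\Gamma$, together with a box $[l,u]\subset\mathbb R^n$. All numbers are rational and given in binary. The task is to find a rational fixed point of*

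$$F(x)=\operatorname{clip}_{[l,u]}\big(WG(x)+c\big),$$

*where* clip *moves each coordinate to the nearest point of its interval.*

Call a map *explicit* if it is given by a straight-line program with rational constants, additions, maxima, and multiplications by rational constants. By [21], $F$ is explicit. Computing a fixed point of an explicit self-map of a box is in PPAD [22], so $\mathrm{NET}(\Gamma)$ is in PPAD.

### 5.1 Polynomial cases

We use the following result as a black box. The case $p=\infty$ is due to [8] and appears in this form in [9, Lemma 4]. The case $1\le p<\infty$ is the main result of [12].

**Fact 1.** *For every fixed $p\in[1,\infty]$ there is a deterministic algorithm with the following property. Given an integer $b\geq 1$ and an $\ell_p$-nonexpansive map $f:[0,1]^n\to[0,1]^n$ that can be evaluated in polynomial time, it finds $x$ with $\|f(x)-x\|_p\le2^{-b}$ in time polynomial in $n$, $b$ and the cost of evaluation.*

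The passage to exact solutions is standard [22].

**Lemma 4.** *Let $f$ be an explicit self-map of a rational box, and let $N$ be the total encoding length. An exact fixed point of length polynomial in $N$ can be computed in polynomial time in each of the following situations:*

*(i) we are given a rational point $x$ of the box with $\|f(x)-x\|_\infty\le2^{-\kappa(N)}$, for a suitable fixed polynomial $\kappa$;*

*(ii) the box is an interval;*

*(iii) the box is a cube and $f$ is $\ell_p$-nonexpansive, for a fixed $p\in[1,\infty]$.*

*Proof.* (i) At every maximum in the program, select an argument that attains it at $x$. These selections are valid on a polytope that contains $x$, and $f$ is affine there. Minimizing $\|f(y)-y\|_\infty$ over this polytope is a linear program of size polynomial in $N$. For suitable $\kappa$, its optimum is either zero or larger than $2^{-\kappa(N)}$. So it is zero, and an optimal vertex gives the fixed point.

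(ii) The function $f(t)-t$ is nonnegative at the left end and nonpositive at the right end. Its Lipschitz constant has polynomially many bits. Bisection therefore finds a point as required in (i).

(iii) Rescale to the unit cube, apply Fact 1, and use (i). □

Call a map *Hamming-nonexpansive* if changing one input, by any amount, changes at most one output. This does not separate the variables. For example, $(\max(0,\min(x,y)),\ \max(0,\min(-x,-y)))$ is Hamming-nonexpansive, although both outputs depend on both inputs. The next lemma is a continuous counterpart of the tractable case in [14].

**Lemma 5.** *A fixed point of an explicit Hamming-nonexpansive self-map $F$ of a rational box $[l,u]$ can be computed in polynomial time.*

*Proof.* Let $F^{(j)}$ agree with $F$ in the first $j$ outputs and have the constant value $l_i$ in each output $i>j$. These maps are Hamming-nonexpansive, and $l$ is a fixed point of $F^{(0)}$. A fixed point $x^0$ of $F^{(j-1)}$ differs from its image under $H=F^{(j)}$ in at most one coordinate. We show how to obtain a fixed point of $H$ from it.

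Iterate $x^{t+1}=H(x^t)$. Consecutive points differ in at most one coordinate, and if two of them coincide we are done. Otherwise some coordinate $i$ changes twice within $n+1$ steps. After dropping an initial segment, it changes between $x^0$ and $x^1$, and next between $x^k$ and $x^{k+1}$, where $1\le k\le n$. Put $\beta=x^1_i=H_i(x^0)$.

For $\alpha\in[l_i,u_i]$, let $H_\alpha$ be $H$ with its $i$-th output replaced by the constant $\alpha$. Define

$$y^0=x^0,\qquad y^{t+1}=H_\alpha(y^t),\qquad h(\alpha)=H_i(y^k).$$

The function $h$ is an explicit self-map of $[l_i,u_i]$, so Lemma 4(ii) finds $\alpha$ with $h(\alpha)=\alpha$. For the parameter $\beta$ we have $y^t=x^t$ for $t\le k$, and hence $h(\beta)=x^{k+1}_i\ne\beta$. Therefore $\alpha\ne\beta$.

Consider the sequence $y^t$ for this $\alpha$. The points $y^0$ and $y^1$ differ at most in coordinate $i$, so all consecutive points differ in at most one coordinate. Since

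$$H_i(y^0)=\beta\ne\alpha=H_i(y^k),$$

there is a $t\in\{1,\dots,k\}$ with $H_i(y^t)\ne H_i(y^{t-1})$. No other output of $H$ can change in this step, so $y^{t+1}=y^t$. Thus $y^k=y^t$ is a fixed point of $H_\alpha$. As $H_i(y^k)=\alpha$, it is a fixed point of $H$.

Before passing to $j+1$, we apply Lemma 4(i) to $H$ and this point. This keeps the encoding length bounded by one polynomial throughout the $n$ rounds. □

### 5.2 The hard case

We reduce from the problem PURE-CIRCUIT. An instance has a set of nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following rules.

| gate | rule |
|---|---|
| NOR (two inputs, one output) | If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$. |
| PURIFY (one input, two outputs) | Some output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it. |

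**Fact 2** (Deligkas, Fearnley, Hollender and Melissourgos [23]). PURE-CIRCUIT *is PPAD-complete.*

We may assume that each node is used as an input at most once. To arrange this, distribute a node through a tree of PURIFY gates. Values in $\{0,1\}$ are copied correctly, and no rule is triggered by an input being $\bot$. So a solution of the new instance restricts to one of the old instance.

**Lemma 6.** *Suppose that there is no $p\in[1,\infty]$ for which all gates of $\Gamma$ are $\ell_p$-nonexpansive. Fix rationals $K$ and $R>0$. In an instance of $\mathrm{NET}(\Gamma)$, a wire of weight $K$ leaving an output with values in $[-R,R]$ can be simulated exactly by an acyclic subnetwork of constant size.*

*Proof.* Apply Lemma 3 to the slopes of the full-dimensional pieces of the gates. It gives a rational cascade of gain $\sigma>2|K|$. Realize it with rational base points in the interiors of the pieces. The resulting function $\varphi$ is affine with slope $\sigma$ near $t_0$.

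Dilate all gates by $\tau$ and multiply all offsets by $\tau$. This replaces $\varphi(t)$ by $\tau\varphi(t/\tau)$, which for large $\tau$ is affine on $[\tau t_0-R,\tau t_0+R]$. Connect the given output to the entry with weight $1/2$ and offset $\tau t_0$. Connect the exit to the target with weight $2K/\sigma$, and correct the constant term by the offset of the target. Finally, choose the clipping intervals inside the subnetwork so wide that they are never active. □

To *read* an output $y$ means to assign it the value $\operatorname{clip}_{[0,1]}(\ell(y))$, for a fixed rational affine function $\ell$. Values strictly between $0$ and $1$ stand for $\bot$. To *drive* an input with $s\in[0,1]$ means to set it to $e_0+s(e_1-e_0)$, for fixed rationals $e_0\ne e_1$. Inputs that are not driven are held constant.

**Lemma 7.** *Let $g$ be a piecewise linear gate with rational coefficients.*

*(i) If $g$ is not Hamming-nonexpansive, it can be driven and read so as to satisfy the PURIFY rule.*

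*(ii) If some output of $g$ depends on at least two inputs, it can be driven and read so as to satisfy the NOR rule.*

*Proof.* (i) There are two points that differ in one input and whose images differ in at least two outputs. By continuity they can be taken rational. Drive that input from the first point to the second. After affine normalization, the two outputs are piecewise linear functions $a(s),b(s)$ with $a(0)=b(0)=0$ and $a(1)=b(1)=1$.

The curve $(a(s),b(s))$ is a finite union of segments. It therefore misses some rational square $[\alpha,\alpha+\delta]\times[\beta,\beta+\delta]\subset[0,1]^2$ with $\delta>0$. Read the outputs through $(a-\alpha)/\delta$ and $(b-\beta)/\delta$. At least one reading is always in $\{0,1\}$, and both equal $s$ when $s\in\{0,1\}$.

(ii) Let $h$ be such an output. It is affine on the cells of a rational hyperplane arrangement.

Suppose first that on some cell, two partial derivatives $\alpha=\partial_ih$ and $\beta=\partial_kh$ are nonzero. Take a rational interior point $\xi$ of the cell and a small rational $\epsilon\ne0$. Drive the inputs

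$$x_i=\xi_i+\epsilon s/\alpha,\qquad x_k=\xi_k+\epsilon t/\beta, \tag{6}$$

and hold the others at their values in $\xi$. Then $h=h(\xi)+\epsilon(s+t)$. Reading $1-(h-h(\xi))/\epsilon$ gives NOR.

Now suppose that every gradient has at most one nonzero entry. There are $i\ne j$ and interior points $x,x'$ of cells with $\partial_ih(x)\ne0$ and $\partial_jh(x')\ne0$. Let $x''$ be $x'$ with its $i$-th coordinate replaced by $x_i$. For generic $x,x'$, the point $x''$ is interior to a cell, and the segments from $x$ and $x'$ to $x''$ cross the hyperplanes one at a time. Coordinate $i$ is constant on the first segment, and coordinate $j$ on the second.

One of $\partial_ih(x'')$ and $\partial_jh(x'')$ is zero. We treat the first possibility; the second is the same with the other segment. On the way from $x$ to $x''$, we cross a hyperplane at which $\partial_ih$ drops from some $\alpha\ne0$ to zero. By continuity of $h$, the jump of the gradient is normal to this hyperplane. This normal is not parallel to the $i$-th axis, because we cross with coordinate $i$ constant. So the new gradient has a nonzero entry $\beta$ in some position $k\ne i$.

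Take a rational point $\xi$ in the relative interior of the common facet of the two cells. Near $\xi$, the function $h-h(\xi)$ is the maximum or the minimum of $\alpha(x_i-\xi_i)$ and $\beta(x_k-\xi_k)$. Use (6) with $\epsilon>0$ for a maximum and $\epsilon<0$ for a minimum. Then $h=h(\xi)+\epsilon\max(s,t)$, and the same reading gives NOR. □

### 5.3 The dichotomy

**Theorem 3.** *Let $\Gamma$ be a fixed finite set of piecewise linear gates with rational coefficients. The problem $\mathrm{NET}(\Gamma)$ can be solved in polynomial time if*

*(i) all gates are $\ell_p$-nonexpansive for a common $p\in[1,\infty]$, or*

*(ii) all gates are Hamming-nonexpansive, or*

*(iii) every output of every gate depends on at most one input.*

*In all other cases it is PPAD-complete.*

*Proof.* Each of the three properties passes from the gates to the map $F$ of Definition 2. In case (i), apply Lemma 4(iii) on a cube containing $[l,u]$. In case (ii), apply Lemma 5.

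In case (iii), draw an arc from $j$ to $i$ if input $i$ is wired to an output that depends on input $j$. All indegrees are at most one, so the directed cycles are disjoint and no arc enters them from outside. Composing the maps around a cycle gives an explicit self-map of an interval, to which Lemma 4(ii) applies. The remaining variables are evaluated in topological order.

Suppose that all three conditions fail, and take an instance of PURE-CIRCUIT. Replace each of its gates by the corresponding gate of Lemma 7. Driving an input with the reading of an output $y$ means setting it to

$$e_0+(e_1-e_0)\operatorname{clip}_{[0,1]}(\ell(y)).$$

This is an affine function of $y$, clipped to the interval between $e_0$ and $e_1$. Only finitely many such functions occur, and the outputs are bounded because the driven inputs are clipped. Lemma 6 therefore implements every connection with constant size. At any fixed point of the resulting network, the readings solve the PURE-CIRCUIT instance. Fact 2 completes the proof. □

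For example, the single gate $\gamma(x+y,\,x-y)$ with rational $\gamma>0$ gives a polynomial problem for $\gamma<1/\sqrt2$ and a PPAD-complete problem for $\gamma>1/\sqrt2$. Likewise, the problem for maximum, minimum, average and copy becomes PPAD-complete as soon as we add any rational piecewise linear gate that is not $\ell_\infty$-nonexpansive.

Among the cases of Theorem 3, only (i) uses Fact 1. It does so for a real exponent, and irrational exponents occur: the gates $\frac35(x,x)$ and $\frac56(x+y)$ have the single common exponent $\ln2/\ln(5/3)$.

**Corollary 3.** *Let $\mathcal H$ be a fixed finite set of rational gadgets such that all networks over $\mathcal H$ have P-matrices. Given a signed network over $\mathcal H$ with rational weights, offsets and right-hand sides, its LCP can be solved in polynomial time.*

*Proof.* The output of a gadget is a fixed piecewise linear function of $(x,q)$, so $f(x)=WG(x)+c$ is explicit. By Theorem 2, it contracts a fixed $\ell_p$ norm by the factor $\lambda=\max_{ij}|W_{ij}|<1$. Its fixed point lies in the cube $[-R,R]^n$ with $R=1+\|f(0)\|_1/(1-\lambda)$. Clipping to this cube gives a contraction with the same fixed point, which Lemma 4(iii) finds. We then recover $z$ and $w$ inside each gadget. □

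Every P-matrix is the matrix $Q$ of a gadget with $A$, $B$ and $C$ zero. Removing the restriction to a fixed set $\mathcal H$ from Corollary 3 would therefore amount to solving the general P-matrix LCP. If that problem is hard, then its hard instances cannot be produced by a polynomial-time reduction that assembles finitely many freely composable gadgets.
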